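\documentclass[10pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\K}[2]{[#1,#2]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ad}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CV}{\mathcal{C}_V}
\newcommand{\PK}{\mathcal{P}^+(\KK)}
\newcommand{\ort}{[\bot]}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Existence of Indefinite Smoothing Splines]{A Short Proof of the Existence Criteria for Indefinite Smoothing Splines}
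\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ and $V$ be bounded operators from a complex Hilbert space onto Krein spaces, with $V^\#V$ indefinite, and let $\rho\neq0$ be real. Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a determined when the associated smoothing problem is solvable, and compared it with linearly constrained interpolation. We give short proofs of their results which use only textbook Hilbert space theory. When $T^\#T+\rho V^\#V\geq0$, a single inequality shows that $T(N(V))$ is uniformly positive, without their pseudo-regularity hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of M. Atteia \cite{Atteia}, splines have been studied as vectors $x$ of a Hilbert space that minimize the norm of $Tx$ while the value of $Vx$ is prescribed or penalized, see also \cite{AL}. The norm of $Tx$ was replaced by a Krein space inner product in \cite{GMM10}. Later, Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{Source} allowed the penalty to be indefinite as well.

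Their data are a complex Hilbert space $\HH$, Krein spaces $\KK$ and $\EE$, and bounded surjective operators $T:\HH\to\KK$ and $V:\HH\to\EE$, with $V^\#V$ indefinite. Penalizing the quadratic constraint $\K{Vx-z_0}{Vx-z_0}=0$ leads to the \emph{indefinite abstract smoothing problem}.

\begin{prob}\label{pb smooth}
For $\rho\in\RR\setminus\{0\}$ and $z_0\in\EE$, determine the minimizers over $\HH$, if there are any, of
\[
F(x)=\K{Tx}{Tx}_\KK+\rho\K{Vx-z_0}{Vx-z_0}_\EE .
\]
\end{prob}

Put $A=T^\#T+\rho V^\#V$. The main result of \cite{Source} is that
\[
\text{Problem \ref{pb smooth} has a solution}\quad\Longleftrightarrow\quad A\geq0\ \text{ and }\ V^\#z_0\in R(A),
\]
together with a description of the parameters $\rho$ and the points $z_0$ that meet these conditions, and a comparison of the solutions with interpolating splines. This material is spread over several propositions, none of them labelled as a theorem, and we prove all of these parts under the original hypotheses or weaker ones. Statement numbers in \cite{Source} refer to its arXiv version.

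The proofs in \cite{Source} rest on the geometry of the range of $Lx=(Tx,Vx)$ in a product Krein space. They quote the Krein--\v{S}mul'jan theorem \cite{Azizov}, the solvability theorem for indefinite least squares \cite{Bognar}, results on products of closed range operators and on sums of closed subspaces, the structure theory of pseudo-regular subspaces, a criterion for pseudo-regularity \cite{GMM15}, and the interpolation theory of \cite{GMM10}. The subsequent treatments \cite{Pencils,Contino} also build on results from this list. None of them is assumed here.

Our first two steps, which give the admissible parameters and the normal equation, are classical arguments applied directly in $\HH$: the parallelogram law and the expansion of a quadratic function. We claim no novelty for them. Most of the saving comes afterwards, from two observations. The first is the identity
\[
L^\#(y,z)=AT^\dag y+\rho V^\#(z-VT^\dag y),
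\]
which relates the admissible points to $R(L)+R(L)^{\ort}$ with no need to pass through closures or isotropic parts. The second is that $A$ agrees with $T^\#T$ on $N(V)$, so that $A\geq0$ forces
\[
\|Th\|^2\leq\|T^\dag\|^2\,\|A\|\,\K{Th}{Th},\qquad h\in N(V).
\]
This inequality replaces the analysis of $T(N(V))$ in \cite[Lemmas 4.3, 4.4 and Prop.~4.5]{Source}. Two hypotheses disappear along the way. For $A\geq0$, the uniform positivity of $T(N(V))$ does not require $R(L)$ to be pseudo-regular, and the closed range criterion for the admissible points does not require $N(T)+N(V)$ to be closed.

Section 2 fixes the notation and collects the elementary facts we use. Section 3 solves the smoothing problem and describes its admissible parameters and points. In Section 4 the smoothing problem is compared with interpolation under the linear constraint $Vx=w_0$.

\section{Preliminaries}

All spaces are complex and all operators are bounded, except possibly for Moore--Penrose inverses. Subspaces need not be closed. We write $R(B)$ and $N(B)$ for the range and the nullspace of an operator $B$ between Hilbert spaces. For $y\in R(B)$, the solution of $Bx=y$ lying in $N(B)^\bot$ is denoted by $B^\dag y$. If $B$ is surjective, then $B^\dag$ is bounded and $BB^\dag=I$. The closed range theorem says that $R(B)$ is closed if and only if $R(B^*)$ is closed, in which case $R(B^*)=N(B)^\bot$. If $A\geq0$, that is, if $A$ is positive semidefinite, then writing $A=A^{1/2}A^{1/2}$ gives
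\begin{equation}\label{CS}
\|Ax\|^2\leq\|A\|\PI{Ax}{x}.
\end{equation}

The following standard lemma will serve for both smoothing and interpolation.

\begin{lema}\label{quadratic}
Let $A$ be a selfadjoint operator on $\HH$, $f\in\HH$, and $\M$ a subspace of $\HH$. A vector $x$ minimizes $q(u)=\PI{Au}{u}-2\re\PI{f}{u}$ over $x+\M$ if and only if $Ax-f\in\M^\bot$ and $\PI{Ah}{h}\geq0$ for all $h\in\M$.
\end{lema}

\begin{proof}
For $h\in\M$ and $t\in\RR$,
\[
q(x+th)-q(x)=t^2\PI{Ah}{h}+2t\re\PI{Ax-f}{h}.
\]
This is nonnegative for all $t$ exactly when $\PI{Ah}{h}\geq0$ and $\re\PI{Ax-f}{h}=0$. Replacing $h$ by $ih$ accounts for the imaginary part.
\end{proof}

\subsection{Krein spaces}

A Krein space $\KK$ can be regarded as a Hilbert space with an additional form $\K{x}{y}=\PI{Jx}{y}$, where $J=J^*=J^{-1}$, see \cite{Azizov,Bognar}. We fix such a Hilbert space structure on each Krein space, and write $\PK=\{y\in\KK:\K{y}{y}\geq0\}$. The adjoint of $T:\HH\to\KK$ is $T^\#=T^*J$, so that $\K{Tx}{y}=\PI{x}{T^\#y}$. If $T$ is surjective, the closed range theorem and the equality $(T^\dag)^*T^\#=J$ give
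\begin{equation}\label{onto}
R(T^\#)=N(T)^\bot\qquad\text{and}\qquad\|y\|\leq\|T^\dag\|\,\|T^\#y\|,\quad y\in\KK.
\end{equation}

The orthogonal companion of a subspace $\M\subseteq\KK$ is the closed subspace
\[
\M^{\ort}=\{y\in\KK:\K{y}{m}=0\text{ for all }m\in\M\}=J(\M^\bot).
\]
We call $\M$ \emph{nondegenerate} if $\M\cap\M^{\ort}=\{0\}$, \emph{regular} if $\M+\M^{\ort}=\KK$, and \emph{pseudo-regular} if both $\M$ and $\M+\M^{\ort}$ are closed (see Remark \ref{example}). It is \emph{nonnegative} if $\M\subseteq\PK$, \emph{positive} if $\K{m}{m}>0$ for its nonzero vectors, and \emph{uniformly positive} if $\|m\|^2\leq c\K{m}{m}$ on $\M$ for some constant $c\geq0$.

\section{Existence of indefinite smoothing splines}

In the rest of the paper $T:\HH\to\KK$ and $V:\HH\to\EE$ are surjective, $V^\#V$ is indefinite, and
\[
A_\rho=T^\#T+\rho V^\#V,\qquad\CV=\{x\in\HH:\K{Vx}{Vx}=0\}.
\]
We begin with the admissible parameters \cite[Prop.~3.1 and Cor.~3.2]{Source}. As $V^\#V$ is indefinite, both infima in
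\[
\rho_-=-\inf_{\K{Vx}{Vx}=1}\K{Tx}{Tx},\qquad\rho_+=\inf_{\K{Vy}{Vy}=-1}\K{Ty}{Ty}
\]
are taken over nonempty sets. The next statement is a case of the Krein--\v{S}mul'jan theorem \cite[Chapter 1, \S1]{Azizov}. The rotation in its proof is a known device, used for instance in \cite[proof of Thm.~2.4]{KS}.

\begin{prop}\label{parameters}
There is $\rho\in\RR$ with $A_\rho\geq0$ if and only if $T(\CV)\subseteq\PK$. When this holds, $\rho_\pm$ are finite and $\{\rho\in\RR:A_\rho\geq0\}=[\rho_-,\rho_+]$.
\end{prop}

\begin{proof}
By homogeneity, it suffices to test $\PI{A_\rho x}{x}\geq0$ when $\K{Vx}{Vx}$ equals $0$, $1$ or $-1$. These three tests say that $T(\CV)\subseteq\PK$, that $\rho\geq\rho_-$ and that $\rho\leq\rho_+$, respectively.

It remains to show that $T(\CV)\subseteq\PK$ implies $-\infty<\rho_-\leq\rho_+<\infty$. Let $\K{Vx}{Vx}=1$ and $\K{Vy}{Vy}=-1$. Multiplying $y$ by a unimodular scalar, we may assume that $\re\K{Vx}{Vy}=0$. Then $x\pm y\in\CV$, and so
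\[
0\leq\K{T(x+y)}{T(x+y)}+\K{T(x-y)}{T(x-y)}=2\K{Tx}{Tx}+2\K{Ty}{Ty}.
\]
Since $x$ and $y$ were arbitrary, $-\K{Tx}{Tx}\leq\rho_-\leq\rho_+\leq\K{Ty}{Ty}$.
\end{proof}

From here on a real number $\rho\neq0$ is fixed, and $A=A_\rho$.

\begin{Def}
The solutions of Problem \ref{pb smooth} are the \emph{smoothing splines} to $z_0$, and they form the set $sm(\rho,z_0)$. The set of \emph{admissible points} is $\Ad=\{z_0\in\EE:sm(\rho,z_0)\neq\varnothing\}$.
\end{Def}

The existence criterion \cite[Prop.~3.3 and Cor.~3.4]{Source} reads as follows.

\begin{thm}\label{existence}
A point $z_0\in\EE$ is admissible if and only if $A\geq0$ and $V^\#z_0\in R(A)$. For such a point,
\[
sm(\rho,z_0)=\{x\in\HH:Ax=\rho V^\#z_0\}=\rho A^\dag V^\#z_0+N(A).
\]
\end{thm}

\begin{proof}
We have $F(x)=\PI{Ax}{x}-2\re\PI{\rho V^\#z_0}{x}+\rho\K{z_0}{z_0}$. By Lemma \ref{quadratic} with $\M=\HH$, a vector $x$ minimizes $F$ if and only if $A\geq0$ and $Ax=\rho V^\#z_0$.
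\end{proof}

Thus, if $A\geq0$,
\begin{equation}\label{admissible}
\Ad=(V^\#)^{-1}(R(A))\ \subseteq\ (V^\#)^{-1}(N(A)^\bot)=V(N(A))^{\ort}.
\end{equation}
We now determine when this inclusion is an equality, and when $\Ad=\EE$. In \cite{Source} the answers are expressed through the operator $Lx=(Tx,Vx)$, with values in the Krein space $\KK\times\EE$ whose form is
\[
\K{(y,z)}{(y',z')}_\rho=\K{y}{y'}_\KK+\rho\K{z}{z'}_\EE.
\]
Here $L^\#(y,z)=T^\#y+\rho V^\#z$ and $L^\#L=A$. In particular, $R(L)$ is nonnegative if and only if $A\geq0$. Since $R(L)^{\ort}=N(L^\#)$,
\begin{equation}\label{D}
\D:=R(L)+R(L)^{\ort}=(L^\#)^{-1}(R(A)).
\end{equation}
Moreover, $TT^\dag=I$ gives $L^\#(y,z)=AT^\dag y+\rho V^\#(z-VT^\dag y)$. The first summand lies in $R(A)$. Hence, for $A\geq0$,
\begin{equation}\label{key}
(y,z)\in\D\quad\Longleftrightarrow\quad z-VT^\dag y\in\Ad.
\end{equation}

The next result contains \cite[Prop.~3.7]{Source}. Neither $R(L)$ nor $N(T)+N(V)$ is assumed to be closed.

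\begin{prop}\label{closed}
If $A\geq0$, the following are equivalent:
\begin{enumerate}
\item $R(A)$ is closed;
\item $\Ad=V(N(A))^{\ort}$;
\item $\Ad$ is closed;
\item $R(L)+R(L)^{\ort}$ is closed.
\end{enumerate}
\end{prop}

\begin{proof}
(1)$\to$(2) follows from \eqref{admissible}, (2)$\to$(3) is clear, and (3)$\to$(4) follows from \eqref{key}.

\smallskip
\noindent(4)$\to$(1): Regard $\M=\overline{R(L)}$ as a Hilbert space, and let $B=L^\#|_\M:\M\to\HH$. As $R(L)\subseteq\M\subseteq\D$, \eqref{D} gives $R(B)=R(A)$. The adjoint of $B$ is $PJL$, where $J$ is the symmetry of $\KK\times\EE$ and $P$ is the orthogonal projection onto $\M$. Therefore
\[
R(B^*)=\M\cap\big(R(JL)+\M^\bot\big)=\M\cap J(\D)
\]
is closed. By the closed range theorem, so is $R(B)$.
\end{proof}

The case where every point is admissible is \cite[Prop.~3.9]{Source}. The preimage argument for (2)$\leftrightarrow$(3) below is the one used there and in \cite[Thm.~3.2]{Contino}.

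\begin{prop}\label{all}
If $A\geq0$, the following are equivalent:
\begin{enumerate}
\item $\Ad=\EE$;
\item $R(L)$ is regular;
\item $R(A)=N(T)^\bot+N(V)^\bot$.
\end{enumerate}
When they hold, each $sm(\rho,z_0)$ is a coset of $N(T)\cap N(V)$.
\end{prop}

\begin{proof}
By \eqref{key}, (1) is equivalent to $\D=\KK\times\EE$, which is (2). By \eqref{D}, this means that $R(L^\#)\subseteq R(A)$. That is (3), because $R(A)\subseteq R(L^\#)=N(T)^\bot+N(V)^\bot$ by \eqref{onto}. Taking orthogonal complements in (3) yields $N(A)=N(T)\cap N(V)$.
\end{proof}

To bring in pseudo-regularity we need to know when $R(L)$ is closed, cf. \cite[Lemma 3.6]{Source}.

\begin{lema}\label{three}
If one of the subspaces $R(L)$, $T(N(V))$ and $N(T)+N(V)$ is closed, then all three are.
\end{lema}

\begin{proof}
They are preimages of one another, cyclically, under bounded operators:
\begin{align*}
T(N(V))&=\{y:(y,0)\in R(L)\},\\
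N(T)+N(V)&=\{x:Tx\in T(N(V))\},\\
R(L)&=\{(y,z):T^\dag y-V^\dag z\in N(T)+N(V)\}.
\end{align*}
The last equality holds because $(y,z)\in R(L)$ exactly when $T^\dag y+N(T)$ meets $V^\dag z+N(V)$.
\end{proof}

Proposition \ref{closed} and Lemma \ref{three} together give \cite[Cor.~3.8]{Source}.

\begin{cor}
Let $A\geq0$. Every point of $V(N(A))^{\ort}$ is admissible if and only if $R(A)$ is closed. If $N(T)+N(V)$ is closed, this happens if and only if $R(L)$ is pseudo-regular.
\end{cor}

\section{Relationship with interpolation under a linear constraint}

We turn to the interpolation problem of \cite{GMM10} and \cite[Section 4]{Source}.

\begin{prob}\label{pb splines}
For $w_0\in\EE$, determine the minimizers, if there are any, of $\K{Tx}{Tx}$ over the set $\{x\in\HH:Vx=w_0\}$.
\end{prob}

\begin{Def}
The solutions of Problem \ref{pb splines} are the \emph{interpolating splines} to $w_0$, and they form the set $sp(w_0)$.
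\end{Def}

In \cite[Prop.~4.5]{Source}, the uniform positivity of $T(N(V))$ is derived from a decomposition of $R(L)$, which is assumed to be nonnegative and pseudo-regular. Nonnegativity alone is enough.

\begin{prop}\label{uniform}
If $A\geq0$, then $T(N(V))$ is uniformly positive.
\end{prop}

\begin{proof}
For $h\in N(V)$ we have $T^\#Th=Ah$. By \eqref{onto} and \eqref{CS},
\[
\|Th\|^2\leq\|T^\dag\|^2\|Ah\|^2\leq\|T^\dag\|^2\|A\|\PI{Ah}{h}=\|T^\dag\|^2\|A\|\,\K{Th}{Th}.\qedhere
\]
\end{proof}

In Hilbert spaces, interpolating and smoothing splines belong to one common subspace \cite{AL}. Its counterpart here, which also underlies the proof of \cite[Prop.~4.8]{Source}, is
\begin{equation}\label{S}
\St:=A^{-1}(N(V)^\bot)=T^{-1}\big(T(N(V))^{\ort}\big).
\end{equation}
The two descriptions agree because $\PI{Ax}{h}=\K{Tx}{Th}$ for $h\in N(V)$. Note that
\begin{equation}\label{chain}
N(T)\cap N(V)\subseteq N(A)\subseteq\St.
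\end{equation}

\begin{thm}\label{cosets}
Let $A\geq0$. The nonempty sets $sm(\rho,z_0)$ are precisely the cosets of $N(A)$ in $\St$, and the nonempty sets $sp(w_0)$ are precisely the cosets of $N(T)\cap N(V)$ in $\St$.
\end{thm}

\begin{proof}
The first assertion follows from Theorem \ref{existence}, since the vectors $\rho V^\#z_0$ fill out $N(V)^\bot$.

On $\{x:Vx=w_0\}$, the functions $\K{Tx}{Tx}$ and $\PI{Ax}{x}$ differ by a constant. So Lemma \ref{quadratic}, with $f=0$ and $\M=N(V)$, gives
\begin{equation}\label{sp}
sp(w_0)=\{x\in\St:Vx=w_0\}.
\end{equation}
The nonempty sets of this form are the cosets of $\St\cap N(V)$ in $\St$. If $h\in\St\cap N(V)$, then $\K{Th}{Th}=0$ by \eqref{S}, and $Th=0$ by Proposition \ref{uniform}. In view of \eqref{chain}, $\St\cap N(V)=N(T)\cap N(V)$.
\end{proof}

The two problems therefore define two partitions of $\St$, one finer than the other. This gives \cite[Prop.~4.8 and Cor.~4.9]{Source} and, combined with Proposition \ref{all}, also \cite[Prop.~4.7]{Source}.

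\begin{cor}
Let $R(L)$ be nonnegative. Then:
\begin{enumerate}
\item each nonempty $sm(\rho,z_0)$ contains a nonempty $sp(w_0)$;
\item each nonempty $sp(w_0)$ is contained in some $sm(\rho,z_0)$.
\end{enumerate}
These inclusions are equalities if and only if $R(L)$ is nondegenerate, as is the case when $R(L)$ is positive.
\end{cor}

\begin{proof}
Both items follow from Theorem \ref{cosets} and \eqref{chain}. Equality holds exactly when $N(A)$ coincides with $N(T)\cap N(V)=N(L)$, that is, when $L(N(A))=R(L)\cap N(L^\#)=R(L)\cap R(L)^{\ort}$ is trivial.
\end{proof}

Finally, we decide when every point can be interpolated. The last sentence of the next statement is \cite[Prop.~4.5 and Cor.~4.6]{Source}.

\begin{cor}\label{interpolation}
Let $R(L)$ be nonnegative. Then $sp(w_0)\neq\varnothing$ for all $w_0\in\EE$ if and only if $R(L)$ is closed. In particular, if $R(L)$ is also pseudo-regular, then $T(N(V))$ is closed and uniformly positive, and every $sp(w_0)$ is nonempty.
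\end{cor}

\begin{proof}
Put $\M=T(N(V))$. By \eqref{S} and \eqref{sp}, $sp(Vx)\neq\varnothing$ if and only if $Tx\in\M+\M^{\ort}$. As $T$ and $V$ are surjective, all the sets $sp(w_0)$ are nonempty if and only if $\M$ is regular. By Lemma \ref{three}, it remains to see that $\M$ is regular if and only if it is closed. This is standard for uniformly positive subspaces, and we recall the argument.

If $\M$ is closed, Proposition \ref{uniform} makes $(\M,\K{\cdot}{\cdot})$ a Hilbert space with an equivalent norm. For $y\in\KK$, the functional $\K{\cdot}{y}$ on $\M$ is then represented by some $m\in\M$, and $y-m\in\M^{\ort}$. Conversely, let $\M$ be regular, and write $y\in\overline{\M}$ as $m+n$ with $m\in\M$ and $n\in\M^{\ort}$. Then $n\in\overline{\M}\cap\M^{\ort}$ is orthogonal to $\M^{\ort}+\M=\KK$, so $n=0$ and $y\in\M$.
\end{proof}

\begin{obs}\label{example}
The usual requirement that a pseudo-regular subspace be closed is left implicit in \cite{Source}. It cannot be omitted from Corollary \ref{interpolation}. Let $C$ be an operator on $\ell^2$ with nonclosed range. Take the Hilbert spaces $\HH=(\ell^2)^3$ and $\KK=(\ell^2)^2$, let $\EE=(\ell^2)^2$ have the symmetry $J(u,v)=(u,-v)$, and set
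\[
\rho=1,\qquad Tx=\big(x_2+2Cx_1,\ \sqrt2\,(x_3+Cx_1)\big),\qquad Vx=(x_2,x_3).
\]
Both operators are surjective, $V^\#V$ is indefinite, and
\[
\PI{Ax}{x}=2\|x_2+Cx_1\|^2+\|x_3+2Cx_1\|^2.
\]
Thus $A=W^*W$ for a surjective operator $W$, so $A\geq0$ and $R(A)$ is closed. By Proposition \ref{closed}, $R(L)+R(L)^{\ort}$ is closed. However, $T(N(V))=\{(2u,\sqrt2\,u):u\in R(C)\}$ is not closed. By Lemma \ref{three} and Corollary \ref{interpolation}, some $sp(w_0)$ is empty.
\end{obs}

\end{document}
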